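# Integration by parts to obtain the variance reduction from rerandomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter can improve covariate balance by redrawing the treatment assignment until its Mahalanobis distance is below a threshold. Morgan and Rubin (2012) showed that, under normality, this multiplies the covariance matrix of the difference in covariate means by a ratio of two chi-square probabilities, and they deduced the gain in precision for the estimated treatment effect. We give a proof in two steps. Subtracting from the normal density its value on the boundary of the acceptance region lets one integration by parts produce the whole matrix. What is left of the density then has total mass that can be read off as a chi-square probability, so no integral has to be evaluated.

## 1. A short history of the variance reduction formula

Rerandomization trades computing time for balance. If an experimenter with $k$ covariates keeps only assignments whose Mahalanobis distance is at most $a$, how much imbalance remains?

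Morgan and Rubin (2012) answered this question in their Theorem 3.1: the covariance matrix of the difference in covariate means is multiplied by $P(\chi^2_{k+2}\le a)/P(\chi^2_k\le a)$. Their Theorem 3.2 transfers the result to the estimated treatment effect. As a statement about truncated normal vectors, the formula goes back to Tallis (1963), who obtained it from the truncated moment generating function; see also Palombi, Toti and Filippini (2012). It is also a case of the chi-square identities used for pre-test estimators [Judge and Bock (1978)].

In the rerandomization literature the formula is explained by symmetry. Morgan and Rubin standardize the covariates, find the variances by exchanging coordinates, remove the covariances by changing signs, and integrate the chi-square density. The exchange-and-sign argument remains in use [Ribeiro Junior (2026), Appendix A.2]. Li, Ding and Rubin (2018), in their asymptotic theory, factor the standardized vector into a length and an independent uniform direction. Schindl and Branson (2024) treat general quadratic criteria in eigenvector coordinates. A different explanation comes from homogeneity: the formula is a special case of an identity of Lasserre (2011) for integrals of homogeneous functions over sublevel sets.

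Our proof rests on another property of the criterion, namely that *the normal density is constant on the boundary of the acceptance region*. The tools are classical. Integration by parts is the textbook way to find the variance of a truncated univariate normal, and it underlies the identity of Stein (1981). The closest earlier work is the extension of that identity to elliptical laws [Landsman and Nešlehová (2008); Mijoule, Reinert and Swan (2018)]. The function $f-c$ below is, up to a constant factor, their integrated density generator in the case of the truncated normal. Choosing an integrand that vanishes on the boundary is likewise a familiar device [e.g., Henrion and Lasserre (2026), Lemma 2]. Our contribution is the observation that this one function gives both (a) the proportionality of the two covariance matrices and (b) the value of the constant. No result of the papers above is assumed.

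## 2. The rerandomized experiment

### 2.1. Design

Let $\mathbf x$ be a fixed $n\times k$ matrix of covariates, and let $y_i(1)$ and $y_i(0)$ be the fixed potential outcomes of unit $i$. Complete randomization treats a uniformly chosen set of $np_w$ units, where $0<p_w<1$. For a fixed $n$-vector $z$, write $\Delta(z)$ for its mean among treated units minus its mean among controls. We use the standard moments

$$
\mathbb E\,\Delta(z)=0,\qquad \operatorname{cov}\bigl(\Delta(z),\Delta(\tilde z)\bigr)=\frac{s(z,\tilde z)}{np_w(1-p_w)}, \tag{1}
$$

where $s$ is the sample covariance. They are verified in the Appendix.

Let $D=\overline{\mathbf X}_T-\overline{\mathbf X}_C$ be the vector obtained by applying $\Delta$ to the columns of $\mathbf x$, and let $\Sigma=\operatorname{cov}(D)$. We take $\Sigma$ to be nonsingular until Section 4.2. The estimated treatment effect $\hat\tau$ is the difference between the observed outcome means of the two groups.

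### 2.2. Acceptance criterion

Fix $a>0$. An assignment is accepted when

$$
M\equiv D'\Sigma^{-1}D\le a .
$$

Redrawing until acceptance amounts to conditioning on this event, whose probability we denote by $p_a$.

As in Morgan and Rubin (2012), assuming normality means that the randomization distribution is taken to be the normal law with the moments (1). Under this assumption $M=\|\Sigma^{-1/2}D\|^2$ is a sum of $k$ independent squared standard normals, so $p_a=P(\chi^2_k\le a)$.

## 3. Variance reduction using the boundary density

### 3.1. Covariate balance

**Theorem 3.1** [Morgan and Rubin (2012)]. *If $D\sim N_k(0,\Sigma)$, then $\mathbb E(D\mid M\le a)=0$ and*

$$
\operatorname{cov}(D\mid M\le a)=v_a\Sigma,
$$

*where*

$$
v_a=\frac{P(\chi^2_{k+2}\le a)}{P(\chi^2_k\le a)}=\frac2k\cdot\frac{\gamma(k/2+1,\,a/2)}{\gamma(k/2,\,a/2)} \tag{2}
$$

*and $\gamma(b,t)=\int_0^t y^{b-1}e^{-y}\,dy$.*

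*Proof.* The density of $D$ is $f(u)=f(0)e^{-u'\Sigma^{-1}u/2}$, and $\nabla f=-\Sigma^{-1}uf$. On the boundary of the ellipsoid $A=\{u:u'\Sigma^{-1}u\le a\}$, it takes the constant value $c=f(0)e^{-a/2}$.

If a smooth function vanishes on this boundary, then each of its first partial derivatives has integral zero over $A$, by the fundamental theorem of calculus on the chords parallel to that axis. Applied to $f-c$ and to the functions $(f-c)u_j$, this gives

$$
\Sigma^{-1}\int_A u f\,du=0,\qquad \Sigma^{-1}\int_A uu'f\,du=I_k\int_A(f-c)\,du. \tag{3}
$$

Now let $Q\sim\chi^2_2$ be independent of $D$, so that $P(Q\le t)=1-e^{-t/2}$ for $t\ge0$. The probability $P(u'\Sigma^{-1}u+Q\le a)$ equals $1-c/f(u)$ for $u\in A$ and is zero otherwise. Integrating it against $f$ gives

$$
\int_A(f-c)\,du=P(M+Q\le a)=P(\chi^2_{k+2}\le a). \tag{4}
$$

Multiplying (3) by $\Sigma/p_a$ yields the stated mean and covariance. The last expression in (2) is the same ratio in gamma notation, since $P(\chi^2_m\le a)=\gamma(m/2,a/2)/\Gamma(m/2)$ and $\Gamma(k/2+1)=(k/2)\Gamma(k/2)$. ∎

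The proof also shows what the constant measures. By (4),

$$
1-v_a=\frac{c\operatorname{vol}(A)}{p_a}=\frac{\text{minimum of } f \text{ on } A}{\text{average of } f \text{ on } A}. \tag{5}
$$

In particular $0<v_a<1$. The flatter the density is across the acceptance region, the larger the share of variance that rerandomization removes.

### 3.2. Precision of the estimate

The passage from covariates to outcomes is the regression argument of Morgan and Rubin (2012), which we include for completeness.

**Theorem 3.2** [Morgan and Rubin (2012)]. *Suppose that (a) $D$ and $\hat\tau$ are jointly normal and (b) $y_i(1)=y_i(0)+\tau$ for every $i$. Let $R^2$ be the squared multiple correlation between the nonconstant outcome $y(0)$, or equivalently $y(1)$, and $\mathbf x$. Then*

$$
\operatorname{var}(\hat\tau\mid M\le a)=\bigl(1-(1-v_a)R^2\bigr)\operatorname{var}(\hat\tau),
$$

*a reduction of $100(1-v_a)R^2$ percent.*

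*Proof.* Write the least squares fit as $y(0)=\beta_0\mathbf 1+\mathbf x\beta+e$. By (b),

$$
\hat\tau-\tau=\Delta(y(0))=\beta'D+\Delta(e).
$$

By (1), $\Delta(e)$ is uncorrelated with $D$, and the two terms on the right have variances $R^2\operatorname{var}(\hat\tau)$ and $(1-R^2)\operatorname{var}(\hat\tau)$. By (a), $\Delta(e)$ is therefore independent of $D$. Acceptance depends only on $D$, so conditioning on it preserves both this independence and the law of $\Delta(e)$. By Theorem 3.1, it multiplies the variance of $\beta'D$ by $v_a$. The conditional variance of $\hat\tau$ is thus $(v_aR^2+1-R^2)\operatorname{var}(\hat\tau)$. ∎

## 4. Discussion

### 4.1. Alternatives for deriving the formula

The shortest earlier proof known to us is a condensed form of the symmetry argument. It has four parts:

1. Pass to standardized coordinates, and return from them at the end.
2. Use invariance under rotations, or under permutations and sign changes, to show that the conditional covariance is a multiple of the identity.
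3. Take the trace to identify the multiple as $\mathbb E(M\mid M\le a)/k$.
4. Evaluate this expectation using the formulas for the $\chi^2_k$ and $\chi^2_{k+2}$ densities.

Equation (3) replaces the first three parts. It gives every entry of the matrix at once, in the original coordinates. Equation (4) replaces the fourth, and explains the two extra degrees of freedom: the ratio $c/f$ is a $\chi^2_2$ tail probability. The fact that $M\sim\chi^2_k$ serves only to name the constant, since proportionality with the factor in (5) follows from (3) alone. The general chi-square distribution function enters only in the change of notation at the end of the proof.

The other routes require more machinery. Tallis (1963) computes and differentiates a generating function. The representation of Li, Ding and Rubin (2018) uses the independence of length and direction, and its variance still calls for part 4. Lasserre (2011) separates out a radial variable by a nonlinear change of coordinates, or inverts a Laplace transform. In return, these methods describe more than the second moments.

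### 4.2. Extensions

The original theorems assume $p_w=1/2$. Once normality is granted, the proofs above apply to any $0<p_w<1$.

If $\Sigma$ has rank $r$ with $1\le r<k$, define $M$ using the pseudo-inverse. Let the columns of $B$ be an orthonormal basis for the range of $\Sigma$. Then $D=B\tilde D$, where $\tilde D=B'D$ has nonsingular covariance and the same Mahalanobis distance. Applying Theorem 3.1 to $\tilde D$ gives both theorems with $r$ in place of $k$.

Finally, the argument for (3) needs neither symmetry nor homogeneity. Let $D$ have any continuously differentiable density $f$, and let $c>0$ be such that $A=\{f>c\}$ is bounded and nonempty. A line meets $A$ in at most countably many open intervals, and $f=c$ at their endpoints. The same integration therefore gives

$$
\mathbb E\bigl[-\nabla\log f(D)\,D'\bigm| D\in A\bigr]=\Bigl(1-\frac{c\operatorname{vol}(A)}{P(D\in A)}\Bigr)I_k .
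$$

Normality turns this into a statement about covariance because it makes $\nabla\log f$ linear.

## 5. Conclusion

The Mahalanobis criterion accepts exactly those imbalances at which the normal density is at least a level $c$. The mass of the density lying above that level is $P(\chi^2_{k+2}\le a)$. One integration by parts shows that this mass, divided by the acceptance probability, is the factor by which rerandomization multiplies the covariance matrix.

## Appendix

*Verification of (1).* Let $W$ be the vector of treatment indicators. Then

$$
\Delta(z)=\frac{z'(W-p_w\mathbf 1)}{np_w(1-p_w)}.
$$

Each $W_i$ has mean $p_w$ and variance $p_w(1-p_w)$. The indicators are exchangeable and have a constant sum, so distinct indicators have covariance $-p_w(1-p_w)/(n-1)$. Hence

$$
\operatorname{cov}(W)=\frac{np_w(1-p_w)}{n-1}\Bigl(I_n-\frac{\mathbf 1\mathbf 1'}{n}\Bigr).
$$

Since $s(z,\tilde z)=z'(I_n-\mathbf 1\mathbf 1'/n)\tilde z/(n-1)$, equation (1) follows. ∎
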